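# Q-Measure-Learning at Small Bandwidth: Scaling Limit and Overestimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Measure-Learning stores one Bellman target at each visited state-action pair and smooths the resulting signed measure with a Gaussian kernel of bandwidth $\sigma$. Its existing theory sends the number of iterations $n$ to infinity first and $\sigma$ to zero afterwards. We determine what the algorithm learns when the two limits are taken together. The relevant clock is $t=n\sigma^d$ for finitely many actions and $t=n\sigma^d/\log(1/\sigma)$ for an interval of actions, where $d$ is the dimension of the state-action space. On this clock, the Q-measure of a single trajectory converges in probability to a deterministic measure whose density $Q_t$ is given by a new Bellman equation. The equation is distributional in the first case and risk-seeking in the second. The curve $Q_t$ starts at the value of a controller who sees, or even chooses, the future, and decreases to $Q^*$. Under a nondegeneracy condition it lies strictly above $Q^*$ at every finite $t$, even if the algorithm is initialized at $Q^*$. When the bandwidth is held fixed during the run and the discount factor $\gamma$ exceeds $1/2$, the excess is asymptotically a global shift $Wt^{-(1-\gamma)}$ with a deterministic constant $W>0$.

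## 1 Introduction

Q-Measure-Learning, introduced by Wang [1], is an online method for discounted Markov decision processes (MDPs) with continuous states. Along a single behavior trajectory, it collects Bellman targets in a signed measure $\nu_n$ and smooths this measure to obtain an action-value estimate $q_n$. Wang proves that $q_n$ converges as $n\to\infty$ with the bandwidth $\sigma$ fixed, and that the limit approaches $Q^*$ as $\sigma\downarrow0$. Accuracy therefore calls for a small bandwidth. A run with a small bandwidth, however, spends a long time with few samples under each kernel.

During this time $q_n$ is noisy. The Q-measure averages all $n$ targets, so it may settle down even when $q_n$ does not. *What does the Q-measure converge to in this regime?* Regression theory alone does not answer the question, because the noise in $q_n$ passes through a maximum and is written into later targets, which are never revised.

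Our results are as follows.

- In Section 3, we construct a family of functions $Q_t$, $t\in[0,\infty]$, with $Q_\infty=Q^*$. For finite actions, $Q_0$ is the action value of a prophet. For an interval of actions, it is the action value of a controller who chooses the outcome of every later transition.
- In Section 4, we prove that $\nu_n\to Q_t\mu_b$ when the clock tends to $t$, where $\mu_b$ is the stationary law of the behavior chain. This holds for fixed and for shrinking bandwidths, and the limit does not depend on the initialization.
- In Section 5, we show that $Q_t$ decreases in $t$ and find its tail. In nondegenerate problems the Q-measure is consistent exactly when $t=\infty$. The threshold carries a logarithmic factor for continuous actions and none for finite actions.

### 1.1 Related work

Finite-sample bounds for a variant of Q-Measure-Learning with a fixed kernel appear in [2]. Consistency and rates for other kernel and nearest-neighbor methods are proved in [4, 5, 6]. These guarantees concern the regime where the number of samples under each kernel is large. To our knowledge, the limit of a kernel Q-learning method at the critical bandwidth has not been identified before.

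Overestimation caused by the Bellman maximum is well known [7, 8], as is the slow polynomial convergence caused by stepsizes $1/n$ [9]. The closest result is the analysis of tabular Q-learning in [3], which isolates a maximization transient and proves that it has an almost sure limit after rescaling. Our decay exponent is of this familiar kind. What is new is the entire limiting curve, including its starting point and its deterministic amplitude. Poisson limits also appear in [10], for Bellman operators that maximize exact values over randomly sampled actions.

We draw on several ideas from elsewhere. Dynamic programming on simulated trees is known to be biased upward [11], and our finite-action equation is a max-type recursive distributional equation in the sense of [12]. The interval case rests on a law of Erdős–Rényi type [13]. For i.i.d. data, such laws show that kernel estimators fail at critical bandwidths [14, 15]. Our rate function is of the compound Poisson form used by Maumy and Varron [15]. In those works the responses are exogenous, whereas here the estimator produces its own responses.

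## 2 Notations and Assumptions

Let $\mathbb X\subset\mathbb R^{d_{\mathbb X}}$ be compact and convex with nonempty interior, and let $\mathbb Z=\mathbb X\times\mathbb A$. We consider two cases.

- **Finite case.** $\mathbb A$ is finite, $d=d_{\mathbb X}$, and $\mathsf d((x,a),(x',a'))^2=|x-x'|^2+\mathbf 1\{a\ne a'\}$.
- **Interval case.** $\mathbb A=[0,1]$, $d=d_{\mathbb X}+1$, and $\mathsf d$ is the Euclidean distance.

Densities are taken with respect to Lebesgue measure, or counting measure on a finite $\mathbb A$. By convexity, a ball of radius $r\le1$ in $\mathbb Z$ has measure of order $r^d$. As in [1], $\kappa_\sigma(z,z')=\exp(-\mathsf d(z,z')^2/2\sigma^2)$. We also write $\kappa(u)=e^{-|u|^2/2}$ for a Euclidean vector $u$.

Fix $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$ and $V^*=\max_aQ^*(\cdot,a)$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $\sigma$.

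**Assumption 1 (Model).** The transition density $p(x'|z)$ and the behavior density $\pi_b(a|x)$ are jointly continuous and strictly positive. The behavior chain $Z_k=(X_k,A_k)$ starts from an arbitrary point $Z_{-1}$. The rewards are $R_{k+1}=\rho(Z_k,X_{k+1},\xi_{k+1})$, where $\rho$ is continuous and $|\rho|\le1$. The $\xi_k$ are i.i.d., independent of the chain, and have full support in a compact metric space.

Let $\mathcal F_k$ be the history up to and including $(\xi_k,Z_k)$, and let $\mathcal F_k^-$ be the same history without $A_k$. By Doeblin's condition, $\mu_b$ has a continuous positive density $p_b$. Moreover, for some $\varrho<1$ and all $j\ge1$, the conditional density $p^{(j)}$ of $Z_{k+j}$ given $\mathcal F_k$ satisfies

$$c\le p^{(j)}\le C,\qquad |p^{(j)}-p_b|\le C\varrho^{\,j}.\tag{2.1}$$

Suppose that $\eta_k$ is $\mathcal F_{k+1}$-measurable, $|\eta_k|\le B$, and $E[\eta_k|\mathcal F_k]$ is a function of $Z_k$. Then (2.1) gives $|\mathrm{Cov}(\eta_k,\eta_{k+j})|\le CB\varrho^jE|\eta_k|$, and hence

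$$\mathrm{Var}\Big(\sum_k\eta_k\Big)\le CB\sum_kE|\eta_k|.\tag{2.2}$$

### 2.1 The algorithm and its clock

Starting from $v_0=0$, the algorithm computes the targets $Y_{k+1}=R_{k+1}+\gamma v_k(X_{k+1})$ and

$$\nu_k=\frac1k\sum_{j<k}Y_{j+1}\delta_{Z_j},\qquad q_k(z)=\frac{\sum_{j<k}\kappa_\sigma(z,Z_j)Y_{j+1}}{\sum_{j<k}\kappa_\sigma(z,Z_j)},\qquad v_k=\max_aq_k(\cdot,a),\tag{2.3}$$

where sums start at $j=0$. This is the algorithm of [1] with equal harmonic stepsizes, except that the newest point, which has no target yet, is left out of the normalization. All targets lie in $[-H,H]$, so the clipping in [1] is inactive.

Define the clock $\tau(n,\sigma)=n\sigma^d$ in the finite case and $\tau(n,\sigma)=n\sigma^d/\log(1/\sigma)$ in the interval case.

**Assumption 2 (Scaling).** We have $\sigma_n\to0$ and $\tau(n,\sigma_n)\to t$, where $t\in[0,\infty]$ in the finite case and $t\in(0,\infty]$ in the interval case. One of two schedules is used.

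- *Fixed:* the run of length $n$ uses $\sigma_n$ at every step.
- *Shrinking:* $q_k$ is computed with $\sigma_k$.

For $s\in[0,1]$, put $t_s=ts$ if the schedule is fixed and $t<\infty$, and $t_s=t$ otherwise. If $k/n\to s>0$, the clock at step $k$ tends to $t_s$.

## 3 The Limiting Bellman Equation

### 3.1 Local smoothing

Let $\mathcal P$ be the set of laws on $[-H,H]$ with the weak topology. For $G\in\mathcal P$, let $m(G)$ be its mean and $M(G)$ the maximum of its support. Let $W_\infty$ be the uniform distance between quantile functions. We write $G\le_{\rm icx}G'$ if $\int g\,dG\le\int g\,dG'$ for every nondecreasing convex $g$.

**Definition 1 (Local smoother).** For $\lambda\in[0,\infty]$, define $\mathcal S_\lambda:\mathcal P\to\mathcal P$ as follows.

*Finite case.* Let $u_1,u_2,\dots$ be the points of a unit-rate Poisson process in $\mathbb R^d$, ordered by norm. For $0<\lambda<\infty$, let $w_i(\lambda)\propto\kappa(\lambda^{-1/d}u_i)$ sum to one, and let $w(0)=(1,0,0,\dots)$. Then $\mathcal S_\lambda G$ is the law of $\sum_iw_i(\lambda)y_i$, where the $y_i$ are i.i.d. with law $G$ and independent of the points. We set $\mathcal S_\infty G=\delta_{m(G)}$.

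*Interval case.* Put $\psi(w)=\int_{\mathbb R^d}(e^{w\kappa(u)}-1)\,du$ and

$$\Lambda_G(\theta,y)=\int\psi\big(\theta(y'-y)\big)G(dy'),\qquad J_G(y)=-\inf_{\theta\ge0}\Lambda_G(\theta,y).$$

Then $\mathcal S_\lambda G$ is the point mass at

$$\mathcal E_\lambda(G)=\sup\{y:\lambda J_G(y)<1\},$$

with the conventions $\mathcal E_0=M$ and $\mathcal E_\infty=m$.

In the finite case, $\mathcal S_\lambda G$ describes a kernel average at a typical point. In the interval case, the maximum over actions inspects about $1/\sigma$ nearly independent averages. Each exceeds $y$ with probability about $\sigma^{\lambda J_G(y)}$, so $\mathcal E_\lambda(G)$ is the highest level reached.

**Lemma 1.** The local smoother has the following properties.

1. $\mathcal S_\lambda$ is nonexpansive in $W_\infty$.
2. If $\lambda\ge\lambda'$ and $G\le_{\rm icx}G'$, then $\mathcal S_\lambda G\le_{\rm icx}\mathcal S_{\lambda'}G'$.
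3. If $\zeta\sim\mathcal S_\lambda G$, then $E\zeta\ge m(G)$ and $E|\zeta-m(G)|\le C\lambda^{-1/2}$.
4. If $(\lambda_j,G_j)\to(\lambda,G)$, then $\mathcal S_{\lambda_j}G_j\to\mathcal S_\lambda G$. In the interval case with $\lambda=0$, we also require $M(G_j)\to M(G)$.
5. Suppose $\lambda<\infty$ and $G$ is not a point mass. In the finite case, $\mathcal S_\lambda G$ is not a point mass. In the interval case, $\mathcal E_\lambda(G)>m(G)$.

The proof is in Appendix A.

### 3.2 The fixed point

A *profile* is a continuous map $U:[0,\infty]\times\mathbb X\to\mathcal P$. In the interval case its values must be point masses. We also write $U_t(x)$ for an independently drawn variable with this law. With $X'\sim p(\cdot|z)$, set

$$\Gamma^U_t(z)=\mathrm{Law}\big(\rho(z,X',\xi)+\gamma U_t(X')\big),\qquad G^U_t(z)=\int_0^1\Gamma^U_{t_s}(z)\,ds.$$

These describe a target written at $z$ at time $t$, and a target chosen at random from those stored near $z$. Define

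$$(\mathcal BU)_t(x)=\mathrm{Law}\Big(\max_a\zeta_a\Big),\qquad \zeta_a\sim\mathcal S_{t\,p_b(x,a)}G^U_t(x,a)\ \text{ independently}.\tag{3.1}$$

**Proposition 3.1.** The operator $\mathcal B$ maps profiles to profiles and is a $\gamma$-contraction for $\sup_{t,x}W_\infty$. It has a unique fixed point $V$.

*Proof.* By dominated convergence, $G^U_t(z)$ is continuous in $(t,z)$. In the interval case, full support gives

$$M(G^U_t(z))=\max_{s,x',\xi}\{\rho(z,x',\xi)+\gamma U_{t_s}(x')\},$$

which is jointly continuous at $t=0$. Lemma 1(4) therefore shows that $\mathcal BU$ is a profile.

If two profiles are within distance $\epsilon$, their target laws can be coupled within $\gamma\epsilon$. Lemma 1(1) and the maximum preserve this bound. Finally, the space of profiles is complete, since uniform limits in $W_\infty$ preserve weak continuity. ∎

**Definition 2.** We write $G_t=G^V_t$ and $Q_t(z)=m(G_t(z))$.

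At $t=\infty$, the fixed-point equation is the Bellman equation. Thus $V_\infty=V^*$ and $Q_\infty=Q^*$. At $t=0$ in the finite case, it reads

$$V_0(x)\overset d=\max_a\big\{\rho(x,a,X'_a,\xi_a)+\gamma V_0^{(a)}(X_a')\big\},$$

with independent draws for different actions. To solve it, grow an infinite tree from $x$ in which every action at every node receives its own transition and reward. The largest discounted return along a ray satisfies the equation, and the solution is unique by contraction. Hence $V_0(x)$ is the return of a prophet who sees the whole tree.

At $t=0$ in the interval case, the equation is

$$V_0(x)=\max_{a,x',\xi}\{\rho(x,a,x',\xi)+\gamma V_0(x')\},$$

so the controller chooses the outcomes as well as the actions.

## 4 Convergence

We now state the main result.

**Theorem 1 (Scaling limit).** Under Assumptions 1 and 2, for all continuous $f$ and $\phi$,

$$\frac1n\sum_{k<n}f(Z_k,Y_{k+1})\to\iint f(z,y)\,G_t(z)(dy)\,\mu_b(dz),\tag{4.1}$$

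$$\int_{\mathbb X}\phi(x,v_n(x))\,dx\to\int_{\mathbb X}E\phi(x,V_t(x))\,dx\tag{4.2}$$

in probability. In particular, $\nu_n\to Q_t\mu_b$ in probability, both weakly and in the kernel metric $D_{\mu_b}$ of [1] formed with any fixed bandwidth.

The limits are unchanged if the first $o(n)$ functions $v_k$ are replaced by arbitrary deterministic measurable functions bounded by $H$, for instance by $V^*$.

**Remark 1.** In the interval case, (4.2) says that $v_n\to V_t$ in $L^1(\mathbb X)$, in probability. In the finite case, $V_t(x)$ is in general random. Then $v_n$ oscillates on an ever finer scale and has no limit as a function, although the Q-measure converges.

We prove the theorem by trapping $v_k$ between iterates of $\mathcal B$. Write $v_k\preceq U_t$ if

$$\Big(\int\phi(x,v_k(x))\,dx-\int E\phi(x,U_t(x))\,dx\Big)_+\to0$$

in probability, for every continuous $\phi$ that is nondecreasing in its second argument. Define $\succeq$ using the negative part. If $U_t$ consists of point masses, then $v_k\preceq U_t$ is equivalent to $\int(v_k-U_t)_+\to0$ in probability.

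**Proposition 4.1 (One generation of targets).** Let $U$ be a profile. Suppose that $v_k\preceq U_{t_s}$ whenever $k=k_n\le n$ and $k/n\to s\in(0,1]$. Then the same holds for $\mathcal BU$. The corresponding statement holds for $\succeq$.

*Proof.* The argument applies to any sequence of runs whose lengths tend to infinity. The first $k_n$ steps form such a sequence, with $t_s$ in place of $t$. It therefore suffices to prove $v_n\preceq(\mathcal BU)_t$.

We construct comparison targets $\tilde Y_{k+1}$ such that

$$\mathrm{Law}(\tilde Y_{k+1}|\mathcal F_k)=\Gamma^U_{t_{k/n}}(Z_k).\tag{4.3}$$

Their defects $\Delta_{k+1}=(Y_{k+1}-\tilde Y_{k+1})_+$ will satisfy

$$E[\Delta_{k+1}|\mathcal F_k]\le e_k,\qquad e_k\text{ is }\mathcal F_k^-\text{-measurable},\qquad\frac1n\sum_{k<n}Ee_k\to0.\tag{4.4}$$

In the interval case, take

$$\tilde Y_{k+1}=R_{k+1}+\gamma U_{t_{k/n}}(X_{k+1}),\qquad e_k=\|p\|_\infty\int(v_k-U_{t_{k/n}})_+\,dx.$$

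In the finite case, we use the one-sided distance

$$\delta_+(G,G')=\int_0^1\big(G^{-1}(u)-G'^{-1}(u)\big)_+du=\sup_g\int g\,d(G-G').$$

The supremum is over nondecreasing $1$-Lipschitz $g$ with $g(0)=0$. Both expressions equal $\int(G(y,\infty)-G'(y,\infty))_+dy$. Let $\hat\Gamma_k(z)$ be the law of $\rho(z,X',\xi)+\gamma v_k(X')$ with $v_k$ held fixed, and put

$$e_k=\sup_z\delta_+\big(\hat\Gamma_k(z),\Gamma^U_{t_{k/n}}(z)\big).$$

Given $\mathcal F_k$, couple $Y_{k+1}$ with a variable of law (4.3) through their quantiles. This uses an independent uniform variable to split atoms, which we add to the history at time $k+1$.

In both cases $v_k$ does not depend on $A_k$, so the first two parts of (4.4) hold. We next check that $e_{\lfloor sn\rfloor}\to0$ in probability for each $s>0$. In the interval case, this follows from the hypothesis and the continuity of $U$. In the finite case, we also use that the test functions

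$$\phi_{z,g}(x',y)=p(x'|z)\,Eg\big(\rho(z,x',\xi)+\gamma y\big)$$

are nondecreasing in $y$, uniformly bounded and equicontinuous. The hypothesis thus holds uniformly over them. Bounded convergence in $s$ gives the last part of (4.4).

Let $\tilde q_n$ and $\hat\Delta_n$ be the kernel averages (2.3) of the $\tilde Y_{k+1}$ and the $\Delta_{k+1}$, and let $\tilde v_n=\max_a\tilde q_n(\cdot,a)$. The next two lemmas are proved in Appendices B and C.

**Lemma 2.** $\int\max_a\hat\Delta_n(x,a)\,dx\to0$ in probability.

**Lemma 3.** For every continuous $\phi$, $\int\phi(x,\tilde v_n(x))\,dx\to\int E\phi(x,(\mathcal BU)_t(x))\,dx$ in probability.

The kernel weights are nonnegative, so $v_n\le\tilde v_n+\max_a\hat\Delta_n(\cdot,a)$. The two lemmas and the uniform continuity of $\phi$ give $v_n\preceq(\mathcal BU)_t$. For $\succeq$, use the same comparison targets with the defects $(\tilde Y_{k+1}-Y_{k+1})_+$. ∎

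*Proof of Theorem 1.* The constant profiles $H$ and $-H$ bound every $v_k$. By Proposition 4.1, for each $j$,

$$v_k\preceq(\mathcal B^jH)_{t_s}\quad\text{and}\quad v_k\succeq(\mathcal B^j(-H))_{t_s}\qquad\text{whenever }k/n\to s\in(0,1].$$

Both profiles are within $2H\gamma^j$ of $V$. Letting $j\to\infty$ gives $v_k\preceq V_{t_s}$ and $v_k\succeq V_{t_s}$. This proves (4.2) for monotone $\phi$. Differences of such functions are dense, so (4.2) holds in general.

Now take $U=V$ in the construction of $\tilde Y$. Applying (4.4) with both signs gives $n^{-1}\sum_kE|Y_{k+1}-\tilde Y_{k+1}|\to0$. We may therefore replace $Y$ by $\tilde Y$ in (4.1). The mean then converges by (2.1) and (4.3), and the variance vanishes by (2.2).

Taking $f(z,y)=g(z)y$ gives weak convergence of $\nu_n$. Since $\|\nu_n\|_{\rm TV}\le H$, the convergence is uniform over each compact family $\{\kappa_{\sigma_0}(z,\cdot):z\in\mathbb Z\}$. This is convergence in $D_{\mu_b}$. The argument used no property of the first $o(n)$ functions $v_k$ other than boundedness and measurability. ∎

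## 5 Approximating $Q^*$ with $Q_t$

With a single action the local smoother preserves means, so $Q_t=Q^*$ for all $t$. Any gap between $Q_t$ and $Q^*$ is therefore caused by maximization. The following condition ensures that there is a gap.

**Assumption 3 (Nondegeneracy).** For every $z$, the exact target $\rho(z,X',\xi)+\gamma V^*(X')$ has positive variance. In the finite case, some state has two optimal actions.

Since $\mathbb X$ is connected, the second requirement is automatic unless one action is optimal at every state.

**Theorem 2 (The learning curve).** Under Assumption 1, the following hold.

1. $Q_t(z)$ is continuous on $[0,\infty]\times\mathbb Z$ and nonincreasing in $t$. In particular, $Q_0\ge Q_t\ge Q^*$.
2. Under Assumption 3, $Q_t(z)>Q^*(z)$ for all $z$ and all $t<\infty$.
3. For the fixed schedule, $t^{1-\gamma}\min_z(Q_t-Q^*)(z)$ is nondecreasing in $t\in(0,\infty)$. If $\gamma>1/2$, there is a finite constant $W\ge0$ such that
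$$\sup_z\big|t^{1-\gamma}\big(Q_t(z)-Q^*(z)\big)-W\big|\to0\qquad\text{as }t\to\infty.$$
Under Assumption 3, $W>0$.

**Remark 2.** Under Assumptions 1–3, the two theorems show that $\nu_n\to Q^*\mu_b$ if and only if $t=\infty$. For the fixed schedule and $\gamma>1/2$, the limiting error falls to $\epsilon$ at clock time $t\sim(W/\epsilon)^{1/(1-\gamma)}$ as $\epsilon\downarrow0$. A warm start does not shorten this time.

*Proof of Theorem 2.*

**Monotonicity.** Consider the profiles that are nonincreasing in $t$ for $\le_{\rm icx}$. They form a nonempty closed set. This order is preserved by mixtures, by nondecreasing affine maps, and by maxima of independent variables. By Lemma 1(2), $\mathcal B$ maps the set into itself, so the set contains $V$. Hence $G_t(z)$ is nonincreasing for $\le_{\rm icx}$, and its mean is nonincreasing. Continuity was shown in Proposition 3.1.

**Strictness.** Put $b_t=Q_t-Q^*$ and $f_t=EV_t-V^*\ge0$, and write $Pf(z)=\int f(x')p(x'|z)\,dx'$. Then

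$$b_t=\gamma\int_0^1Pf_{t_s}\,ds.\tag{5.1}$$

Suppose that $b_t$ vanishes at one point, with $t<\infty$. By continuity and the positivity of $p$, we have $f_{t_s}\equiv0$ for all $s$. Thus $EV_t=V^*$ and $Q_t=Q^*$.

Now $G_t(z)\ge_{\rm icx}G_\infty(z)$, the two means agree, and $G_\infty(z)$ is the law of the exact target. By Assumption 3, $G_t(z)$ is not a point mass. In the interval case, Lemma 1(5) gives $V_t>V^*$, a contradiction. In the finite case, take a state $x$ with two optimal actions. Two of the variables in (3.1) are then independent and nondegenerate, with mean $V^*(x)$. Their maximum has a strictly larger mean, again a contradiction.

**The tail.** Let $\underline b_t$ and $\overline b_t$ be the minimum and maximum of $b_t$. By Lemma 1(3),

$$0\le EV_s-\max_aQ_s(\cdot,a)\le Cs^{-1/2},\qquad\text{so}\qquad\underline b_s\le f_s\le\overline b_s+Cs^{-1/2}.$$

For the fixed schedule, (5.1) gives $t'b_{t'}=tb_t+\gamma\int_t^{t'}Pf_s\,ds$ for $t'\ge t>0$. Hence

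$$t'\underline b_{t'}\ge t\underline b_t+\gamma\int_t^{t'}\underline b_s\,ds.$$

Iterating this inequality yields $t'\underline b_{t'}\ge t\underline b_t(t'/t)^\gamma$, which is the asserted monotonicity.

Let $\gamma>1/2$. Since $p$ is bounded below, there is $\gamma'\in(1/2,\gamma)$ with $\gamma\,\mathrm{osc}(Pf)\le\gamma'\,\mathrm{osc}(f)$ for all continuous $f$, where $\mathrm{osc}=\max-\min$. For $t\ge1$ we obtain

$$t\overline b_t\le C\sqrt t+\gamma\int_1^t\overline b_s\,ds,\qquad t\,\mathrm{osc}(b_t)\le C\sqrt t+\gamma'\int_1^t\mathrm{osc}(b_s)\,ds.$$

Grönwall's inequality gives $\overline b_t=O(t^{\gamma-1})$ and $\mathrm{osc}(b_t)=O(t^{\gamma'-1})$. Thus $t^{1-\gamma}\underline b_t$ increases to a finite limit $W$, while $t^{1-\gamma}\mathrm{osc}(b_t)\to0$. Under Assumption 3, $W\ge\underline b_1>0$. ∎

## 6 An Example and Discussion

Let $\mathbb X$ be the unit cube, let the transitions and the behavior policy be uniform, and let the rewards be independent fair signs. Then $Q^*=0$, so the algorithm starts at the correct answer.

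With two actions, a prophet who merely takes the larger immediate reward earns $1/2$ per step on average. For $1\ll n\ll\sigma^{-d}$, the Q-measure therefore has limiting density

$$Q_0\ge\frac{\gamma}{2(1-\gamma)}.$$

With an interval of actions and the shrinking schedule, the equation can be solved exactly. If $G$ is the law of a fair sign, translation equivariance gives $V_t=\mathcal E_t(G)+\gamma V_t$. Hence

$$Q_t=\frac{\gamma}{1-\gamma}\,\mathcal E_t(G),$$

which tends to $\gamma/(1-\gamma)$ as $t\downarrow0$. In both cases the error is of the order of the whole range of values.

The inventory experiment in [1] uses $\gamma=0.7$ and stepsizes of order $1/n$. It reports a nearly constant overestimate and relates the remaining error to smoothing. Theorem 2(3) produces an error of the same sign and shape by a different mechanism. That experiment violates Assumption 1 and uses $\sigma=1$, so we do not claim that the theorem explains it.

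We have not obtained a rate in $\sigma$ or almost sure convergence. Other stepsizes, action sets of higher dimension, and the scaling $t=0$ in the interval case are also outside Theorem 1.

# Appendices

## A Proof of Lemma 1

Write $K=\int_{\mathbb R^d}\kappa=(2\pi)^{d/2}$.

**Finite case.** For (1), use the same weights for the two laws. For (5), note that the variance of $\mathcal S_\lambda G$ is $\mathrm{Var}(G)\,E\sum_iw_i^2$.

For (3), the mean is $m(G)$. The normalizer $D=\sum_i\kappa(\lambda^{-1/d}u_i)$ has mean $K\lambda$ and variance at most $K\lambda$. Since $\sum_iw_i^2\le\min(1,1/D)$, Chebyshev's inequality gives $E\sum_iw_i^2\le6/(K\lambda)$.

For (4), $w(\lambda)$ is almost surely continuous in $\ell^1$ on $[0,\infty)$, and $\mathcal S_\lambda$ is nonexpansive in the Wasserstein distance $W_1$. Part (3) covers $\lambda=\infty$.

For (2), we use the majorization argument of [16]. Keep the first $j$ points and renormalize their weights. For $i<i'$, the ratio $w_{i'}/w_i\le1$ increases with $\lambda$, so $w(\lambda')$ majorizes $w(\lambda)$. For convex $g$, the map $w\mapsto Eg(\sum_iw_iy_i)$ is symmetric and convex, hence monotone under majorization. If $g$ is also nondecreasing, replacing the marks one at a time by marks of law $G'$ can only increase this expectation. Now let $j\to\infty$. The case $\lambda=\infty$ follows from Jensen's inequality.

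**Interval case.** The function $\psi$ is smooth, strictly increasing and strictly convex. It grows superlinearly at $+\infty$ and tends to $-\infty$ at $-\infty$. Also $\psi(w)\ge Kw$ for all $w$, and $\psi(w)\le K(w+w^2)$ for $|w|\le1$.

Consequently $J_G$ is nondecreasing, vanishes for $y\le m(G)$, and is infinite for $y>M(G)$. Thus $m\le\mathcal E_\lambda\le M$. Parts (1) and (2) follow from the monotonicity and convexity of $\psi$.

If $y<M(G)$, then $\Lambda_G(\theta_1,y)>0$ for some $\theta_1>0$, and this persists near $(G,y)$. By convexity, the infimum defining $J$ is then attained in $[0,\theta_1]$. Hence $J$ is finite and jointly continuous on the open set $\{(G,y):y<M(G)\}$. Continuity at $y=m(G)$ gives (5).

For $\theta>0$, $\Lambda_G(\theta,y)$ is strictly decreasing in $y$. For $0<\lambda<\infty$, it follows that

$$\begin{aligned}
y<\mathcal E_\lambda(G)&\ \Longrightarrow\ y<M(G)\text{ and }\lambda J_G(y)<1,\\
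y>\mathcal E_\lambda(G)&\ \Longrightarrow\ \lambda\Lambda_G(\theta,y)<-1\text{ for some }\theta>0.
\end{aligned}\tag{A.1}$$

Both conclusions are open conditions in $(\lambda,G)$, which proves (4) for such $\lambda$. If $\lambda_j\to0$ and $y<M(G)$, then $\lambda_jJ_{G_j}(y)\to0$. Together with $\mathcal E_{\lambda_j}(G_j)\le M(G_j)$, this proves (4) at $\lambda=0$.

Finally, let $y=m(G)+\delta\le H$ with $\delta>0$, and take $\theta=\delta/(8H^2)$. Then

$$\Lambda_G(\theta,y)\le K(-\theta\delta+4H^2\theta^2)=-\frac{K\delta^2}{16H^2}.\tag{A.2}$$

So $\mathcal E_\lambda(G)-m(G)\le4H/\sqrt{K\lambda}$. This proves (3), and (4) at $\lambda=\infty$. ∎

## B Proofs of Lemmas 2 and 3: Finite Case

In this appendix and the next, $\sigma=\sigma_n$, $N=n\sigma^d$ and $G=G^U_t$. Constants may depend on the profile and the bandwidth sequence. Put

$$D(z)=\sum_{k<n}\kappa_\sigma(z,Z_k),\qquad S(z,y)=\sum_{k<n}\kappa_\sigma(z,Z_k)(\tilde Y_{k+1}-y).$$

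Then $\tilde q_n(z)-y=S(z,y)/D(z)$. Let $c_\sigma(z)=\sigma^{-d}p_b(z)\int\kappa_\sigma(z,z')\,dz'$, which lies in $[c,C]$. In both cases, (2.1), (2.2) and (4.3) give, for fixed $y$ and uniformly in $z$,

$$\frac{ED(z)}N=c_\sigma(z)+o(1),\qquad\frac{ES(z,y)}N=c_\sigma(z)\big(m(G(z))-y\big)+o(1),\qquad\mathrm{Var}\,D+\mathrm{Var}\,S\le CN.\tag{B.1}$$

**The case $t=\infty$.** By (B.1), $\tilde q_n(z)\to m(G(z))$ in probability for every $z$. This proves Lemma 3. For Lemma 2, take $c$ small and use

$$\hat\Delta_n(z)\le2H\,\mathbf 1\{D(z)<cN\}+\frac1{cN}\sum_k\kappa_\sigma(z,Z_k)\Delta_{k+1}.$$

The first term has expectation $O(1/N)$. The integral of the second over $\mathbb Z$ is at most $Cn^{-1}\sum_k\Delta_{k+1}$, which vanishes by (4.4).

**Localization for $t<\infty$.** Let $r_k=n^{1/d}\mathsf d(z,Z_k)$. The weights at $z$ are proportional to $\exp(-r_k^2/2N^{2/d})$, and $N$ is bounded. Let $\omega_L(z)$ be the total weight of the points with $r_k>L$.

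If some $r_k\le L/2$, then $\omega_L(z)\le\sum_{r_k>L}e^{-cr_k^2}$. By (2.1), the probability that there is no such point is at most $e^{-cL^d}$ for large $n$. Points with a different action have $r_k\ge n^{1/d}$. Therefore

$$\limsup_n\sup_zE\omega_L(z)\le e^{-cL^d}+C\int_{|u|>L}e^{-c|u|^2}du\longrightarrow0\qquad(L\to\infty).\tag{B.2}$$

We have $\hat\Delta_n(z)\le2H\omega_L(z)+\sum_k\mathbf 1\{r_k\le L\}\Delta_{k+1}$. The integral of the last sum over $\mathbb Z$ is at most $CL^dn^{-1}\sum_k\Delta_{k+1}$. Lemma 2 follows from (4.4) and (B.2).

**The Poisson limit.** Fix finitely many distinct pairs $z_i=(x_i,a_i)$, with each $x_i$ in the interior of $\mathbb X$. We claim that the point processes

$$\sum_{k<n}\mathbf 1\{A_k=a_i\}\,\delta_{(n^{1/d}(X_k-x_i),\,\tilde Y_{k+1})}$$

converge jointly to independent Poisson processes with intensities $p_b(z_i)\,du\,G(z_i)(dy)$.

Take continuous, compactly supported functions $f_i\ge0$, and set

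$$g_k=1-\exp\Big(-\sum_i\mathbf 1\{A_k=a_i\}f_i\big(n^{1/d}(X_k-x_i),\tilde Y_{k+1}\big)\Big).$$

For large $n$, at most one term in the exponent is nonzero. Also $0\le g_k\le\mathbf 1\{Z_k\in B_n\}$ for a set $B_n$ of measure $O(1/n)$. By (4.3), $E[g_k|\mathcal F_k]$ is a function of $Z_k$. Let $m_k$ be its integral against $\mu_b$. By continuity,

$$\sum_km_k\to\Theta:=\sum_ip_b(z_i)\iint(1-e^{-f_i(u,y)})\,G(z_i)(dy)\,du.$$

For $k_1<\dots<k_j$, (2.1) gives $E\prod_lg_{k_l}\le(C/n)^j$. If $k_1$ and all the gaps exceed $\sqrt n$, successive conditioning gives $E\prod_lg_{k_l}=(1+o(1))\prod_lm_{k_l}$, uniformly over such tuples. There are $o(n^j)$ other tuples. The sum over all $j$-tuples thus tends to $\Theta^j/j!$ and is bounded by $C^j/j!$. Expanding the product gives $E\prod_k(1-g_k)\to e^{-\Theta}$. So the Laplace functionals converge, which proves the claim.

The weighted average over the points with $|u|\le L$, taken to be zero if there are none, is a function of the configuration and of $N$. It is almost surely continuous at the limit. This includes $t=0$, because the nearest point is unique. Letting $L\to\infty$ and using (B.2), the variables $\tilde q_n(z_i)$ converge jointly to independent variables with laws $\mathcal S_{tp_b(z_i)}G(z_i)$.

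Apply this to two distinct states and all actions. By bounded convergence, the mean of $\int\phi(x,\tilde v_n(x))\,dx$ tends to the required limit and its variance tends to zero. This proves Lemma 3. ∎

## C Proofs of Lemmas 2 and 3: Interval Case

Let $\ell=\log(1/\sigma)$, so that $N/\ell\to t>0$. For adapted $\eta_k\in[0,1]$ and any real $\theta$, the inequality $e^{\theta\eta}\le1+(e^\theta-1)\eta$ gives

$$E\exp\Big(\theta\sum_k\eta_k-(e^\theta-1)\sum_kE[\eta_k|\text{past}]\Big)\le1.\tag{C.1}$$

We also use that $\kappa_\sigma(z,\cdot)\le C\kappa_{2\sigma}(z',\cdot)$ whenever $\mathsf d(z,z')\le\sigma$.

**Uniform coverage.** By (2.1) and (C.1) with $\theta=-1$, a given ball of radius $L\sigma$ contains at least $cL^dN$ points, except with probability $e^{-cL^dN}$. With $\theta=1$, we get $\sum_k\kappa_{4\sigma}(z,Z_k)\le LN$, except with probability $e^{(C-L)N}$. For a large fixed $L$, both probabilities are $o(\sigma^d)$. A union bound over a $\sigma$-net shows that, with probability tending to one,

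$$D(z)\ge cN\quad\text{and}\quad\sum_k\kappa_{2\sigma}(z,Z_k)\le CN\qquad\text{for all }z.\tag{C.2}$$

Since $|\partial_a\kappa_\sigma|\le C\sigma^{-1}\kappa_{2\sigma}$, on this event we also have $|\partial_a\tilde q_n|\le C/\sigma$.

**Proof of Lemma 2.** Fix $x$ and a grid $\{a_j\}\subset\mathbb A$ of mesh $\sigma$. Put $\eta_{k,j}=\kappa_{2\sigma}((x,a_j),Z_k)\Delta_{k+1}/2H$. Given $\mathcal F_k^-$, the variable $e_k$ is known and $A_k$ has a bounded density. Hence, for every $j$,

$$\sum_kE[\eta_{k,j}|\mathcal F_k^-]\le C\sigma\sum_k\kappa\Big(\frac{X_k-x}{2\sigma}\Big)e_k=:N\beta_n(x).$$

By (4.4), $E\int\beta_n(x)\,dx\to0$. For $\epsilon>0$, (C.1) gives

$$P\Big(\max_j\sum_k\eta_{k,j}>\epsilon N,\ e^\theta\beta_n(x)\le1\Big)\le C\sigma^{-1}e^{(1-\theta\epsilon)N},$$

which tends to zero for a large fixed $\theta$. On the event (C.2), $\max_a\hat\Delta_n(x,a)\le CN^{-1}\max_j\sum_k\eta_{k,j}$. Since $\hat\Delta_n\le2H$, we obtain $\limsup_nE\int\max_a\hat\Delta_n\,dx\le C\epsilon$. Let $\epsilon\downarrow0$. ∎

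**Proof of Lemma 3.** Fix an interior state $x$. It suffices to show that, in probability,

$$\tilde v_n(x)\to v^\circ:=\max_a\mathcal E_{tp_b(x,a)}(G(x,a)).$$

*Conditional cumulants.* We have $\tilde Y_{k+1}=h(k/n,X_k,A_k,X_{k+1},\xi_{k+1})$ for a continuous function $h$. Abbreviate this to $h_k(A_k)$. Let $\mathcal X$ be the $\sigma$-field generated by all states and all $\xi_k$. Given $\mathcal X$, the actions are independent, with densities

$$\pi_k(a)\propto\pi_b(a|X_k)\,p(X_{k+1}|X_k,a).$$

These densities are uniformly bounded and equicontinuous. Put $\mathbb A_\sigma=[\sigma\sqrt\ell,\,1-\sigma\sqrt\ell]$. We claim that, for all real $\theta$ and $y$,

$$\sup_{a\in\mathbb A_\sigma}\Big|\frac1N\log E\big[e^{\theta S((x,a),y)}\big|\mathcal X\big]-p_b(x,a)\Lambda_{G(x,a)}(\theta,y)\Big|\to0\quad\text{in probability}.\tag{C.3}$$

Let $u_k=(X_k-x)/\sigma$. The logarithm equals $\sum_k\log(1+\chi_k(a))$, where

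$$\chi_k(a)=\sigma\int_{(\mathbb A-a)/\sigma}\pi_k(a+\sigma w)\Big(e^{\theta\kappa(u_k)\kappa(w)(h_k(a+\sigma w)-y)}-1\Big)dw.$$

Define $\bar\chi_k(a)$ by integrating over $\mathbb R$ and replacing $a+\sigma w$ by $a$. Both quantities are $O(\sigma\kappa(u_k))$. Uniformly in $k$ and $a\in\mathbb A_\sigma$,

$$|\log(1+\chi_k(a))-\bar\chi_k(a)|\le o(1)\,\sigma\kappa(u_k).$$

The functions $\bar\chi_k/(\sigma\kappa(u_k))$ have a common deterministic modulus of continuity, and $E\sum_k\sigma\kappa(u_k)\le CN$. It therefore suffices to find the limit of $N^{-1}\sum_k\bar\chi_k(a)$ for one fixed $a$.

Its variance vanishes by (2.2). For its mean, note that the density of $(X_k,X_{k+1})$ multiplied by $\pi_k(a)$ is the joint density of $(X_k,A_k,X_{k+1})$ at $A_k=a$. Substituting $X_k=x+\sigma u$ and using (2.1) gives the limit $p_b(x,a)\Lambda_{G(x,a)}(\theta,y)$. This proves (C.3). The argument applies to any continuous $h$, with the corresponding laws $G$.

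*Upper bound.* Fix $y>v^\circ$. If $t<\infty$, (A.1) provides for each $a$ some $\theta>0$ with $tp_b(x,a)\Lambda_{G(x,a)}(\theta,y)<-1$. If $t=\infty$, (A.2) provides one with $\Lambda_{G(x,a)}(\theta,y)<0$. By compactness, finitely many values of $\theta$ suffice, with a uniform margin. Markov's inequality and (C.3) now give $\delta>0$ such that, with probability tending to one,

$$P\big(S((x,a),y)\ge0\,\big|\,\mathcal X\big)\le\sigma^{1+\delta}\qquad\text{for all }a\in\mathbb A_\sigma.$$

Take a grid of mesh $\epsilon\sigma$. A union bound handles its $O(1/(\epsilon\sigma))$ points in $\mathbb A_\sigma$. There are $O(\sqrt\ell/\epsilon)$ other grid points. At each of them $P(S\ge0)=O(1/\ell)$ by (B.1), because $y>\max_am(G(x,a))$. So, with probability tending to one, $\tilde q_n(x,\cdot)<y$ on the whole grid. The derivative bound after (C.2) then gives $\tilde v_n(x)\le y+C\epsilon$, where $\epsilon$ is arbitrary.

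*Lower bound.* If $t=\infty$, apply (B.1) at a maximizing action. Let $t<\infty$ and fix $y<v^\circ$. Choose $a_0\in(0,1)$ with $y<\mathcal E_{tp_b(x,a_0)}(G(x,a_0))$.

For a short closed interval $I\subset(0,1)$ around $a_0$, let $\underline h$ be the minimum of $h$ over actions in $I$. Let $\underline S$ and $\underline G$ be the corresponding sums and laws. The new targets $\underline h_k$ are $\mathcal X$-measurable. As $I$ shrinks, $\underline G(x,a)\to G(x,a_0)$ uniformly in $a\in I$. By (A.1) and the continuity of $J$, we can choose $I$ and $\delta\in(0,1/3)$ so that

$$y<M(\underline G(x,a)),\qquad tp_b(x,a)J_{\underline G(x,a)}(y)\le1-3\delta\qquad(a\in I).$$

It suffices to prove the bound along a further subsequence of any given subsequence. We may thus assume that (C.3) holds almost surely for $\underline h$ and all rational $\theta$. Along any sequence $a_n\to a$ in $I$, convexity extends the convergence to all real $\theta$. The limit is $L(\theta)=p_b(x,a)\Lambda_{\underline G(x,a)}(\theta,y)$.

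We use the Gärtner–Ellis theorem [17, Theorem 2.3.6] in the following form. If $N\to\infty$ and $N^{-1}\log Ee^{\theta T}\to L(\theta)$ for all real $\theta$, with $L$ finite and differentiable, then

$$\liminf N^{-1}\log P(T>0)\ge-\inf_{w>0}L^*(w),$$

where $L^*$ is the Legendre transform. Our $L$ is strictly convex and has a minimizer $\theta_0$ on $[0,\infty)$. For $\theta>\theta_0$ we have $L'(\theta)>0$, and

$$L^*(L'(\theta))=\theta L'(\theta)-L(\theta)\to-L(\theta_0)=p_b(x,a)J_{\underline G(x,a)}(y)\qquad(\theta\downarrow\theta_0).$$

Apply the theorem to $T=\underline S-1$, conditionally on $\mathcal X$. Since $I$ is compact and the sequence $a_n$ was arbitrary, almost surely, for all large $n$,

$$P\big(\underline S((x,a),y)>1\,\big|\,\mathcal X\big)\ge\sigma^{1-2\delta}\qquad\text{for all }a\in I.\tag{C.4}$$

Choose at least $c\sigma^{\delta-1}$ disjoint intervals $I_j\subset I$ of length $\sigma^{1-\delta}$, with centers $a_j$. Let $T_j$ be the part of $\underline S((x,a_j),y)$ coming from the indices with $A_k\in I_j$. In either $S$ or $\underline S$, the other terms have total absolute value at most $Cn\exp(-\sigma^{-2\delta}/8)$. This tends to zero, since $n=O(\sigma^{-d}\ell)$. For large $n$, (C.4) therefore gives

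$$P(T_j>1/2\,|\,\mathcal X)\ge\sigma^{1-2\delta}.$$

Moreover, $h\ge\underline h$ for actions in $I$, so $T_j>1/2$ implies $\tilde q_n(x,a_j)>y$.

It remains to control the dependence among the $T_j$. Recall that a vector is negatively associated if nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance. Given $\mathcal X$, the vector $(T_j)_j$ is a sum over $k$ of independent vectors. Each has at most one nonzero coordinate, with the fixed sign of $\underline h_k-y$. Such a vector is negatively associated: after subtracting their values at zero, the two functions have the same sign and zero product.

Sums of independent negatively associated vectors are negatively associated, and the joint distribution function of such a vector is at most the product of its marginal distribution functions [18]. Therefore

$$P\big(\tilde v_n(x)\le y\,\big|\,\mathcal X\big)\le\prod_jP(T_j\le1/2\,|\,\mathcal X)\le\exp(-c\sigma^{-\delta})\to0.$$

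Together with the upper bound, this proves $\tilde v_n(x)\to v^\circ$ in probability. ∎
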